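\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Bandit Learning to Rank with Hidden User Types:\\ Equal Treatment without Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online learning to rank under equal treatment seeks one ranking for all users that maximizes a social welfare, such as the Nash welfare, of several user groups. Known policies need the group label of every user, which a platform often may not collect. We determine what can be learned with no labels in the position-based click model with $M$ arms and $K$ positions, when each of $T$ anonymous users belongs to one of $N$ types and views $L$ rankings. We prove three results.
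i) If $L\le 2N-2$, the minimax regret is linear. If $L\ge 2N-1$, our policy AnchorRank has regret of order $\sqrt{KMT}$ up to logarithms, for fixed $N$ and a fixed lower bound $a$ on the click rates. This is optimal in $M$ and $T$ even among policies that see the labels, and it needs no separation between types.
ii) The remaining factor is polynomial in $N$ and $1/a$ once $L$ is of order $\min\{N,\ln T\}/a$. Below this order it is exponential in $\min\{N,\ln T\}$.
iii) If the types differ enough in position preferences and arm means, two impressions per user give sublinear regret. For every degree of such diversity and every $L$, we determine whether the minimax rate is $T$, $T^{2/3}$ or $\sqrt T$.
\end{abstract}

\section{Introduction}

Online learning to rank (ONL2R) improves a displayed list from the clicks that it receives. Different groups of users like different items and look at different parts of a page, so the list with the most clicks can serve some groups badly. Zhou et al.~\cite{zhou} modeled this by a position-based click model with $N$ user types. In their \emph{equal treatment} problem, every user gets the same ranking. A ranking is scored by a collective utility function (CUF) $\sum_i\lambda_i f(u_i)$, where $\lambda_i$ is the share of type $i$ and $u_i$ is its click rate. The Nash CUF, $f=\ln$, is their example of a fair objective.

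Their motivation is that the law may forbid treating sensitive groups differently. Yet their policies read the type of every arriving user and keep separate statistics for each type. A platform in this position often does not have that label. It does know which impressions belong to the same short, anonymous session. We therefore ask: \emph{can a ranker become fair to groups that it never sees, and how long must a session be?}

Three difficulties arise. First, the objective is not an average of observed rewards, since $f$ is applied inside each hidden group. Second, one cannot afford to estimate the groups. Without separation, $n$ samples determine an $N$-component mixture only to accuracy $n^{-1/(4N-2)}$~\cite{hk,wy}. Third, there are exponentially many rankings, and what is learned about one must be transferred to others without knowing which clicks came from which group.

Our results hold for a class of utilities that contains the Nash utility and the power utilities with exponent in $[-1,1)$. Throughout, $L$ is the session length and $a$ is a lower bound on the arm means.

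\begin{itemize}
\item \textbf{Sessions of length $2N-1$ replace labels.} AnchorRank has regret $C_{N,a}\,\tO(\sqrt{KMT})$ on every population as soon as $L\ge2N-1$ (Theorem~\ref{thm:anchor}). Types may be arbitrarily rare or arbitrarily similar. With one impression fewer, every policy has linear regret (Theorem~\ref{thm:phase}).

\item \textbf{The cost is polynomial once sessions contain enough clicks.} If $L\ge 2N\lceil1/a\rceil-1$, the regret is $\tO(N^5a^{-3}\sqrt{KMT})$. Sessions of length $\mathcal O(\ln(T/a)/a)$ also give a polynomial bound, for any $N$. For the Nash CUF, the order $\min\{N,\ln T\}/a$ is necessary (Theorem~\ref{thm:clicks}).

\item \textbf{Diversity shortens the sessions, at an exact price.} Suppose that any $p+1$ types have linearly independent position preferences and any $q+1$ have linearly independent arm means. With $D=\max\{1,p+q\}$, the minimax regret is as follows (Theorem~\ref{thm:phase}).
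\begin{center}
\begin{tabular}{lccc}
\toprule
Session length & $LD\le 2N-2$ & $L\le 2N-2<LD$ & $L\ge 2N-1$\\
\midrule
Minimax regret & $\Theta(T)$ & $\widetilde\Theta(T^{2/3})$ & $\widetilde\Theta(\sqrt T)$\\
\bottomrule
\end{tabular}
\end{center}
One impression is never enough. Two are enough, for any $N$, if the position preferences are independent and no two vectors of arm means are proportional. The threshold for $\sqrt T$ regret does not depend on $D$.
\end{itemize}

The main idea behind AnchorRank is to bound the welfare of a ranking from above by an observable quantity that is \emph{linear} in that ranking. One impression of a session explores. The others repeat a few earlier rankings, called anchors, and the clicks on the anchors play the role of the label.

\section{Related Work}

We discuss three lines of work and say which ideas we take from them.

\textbf{1) Bandit ranking and welfare:}
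Ranking for a population of unidentified users goes back to~\cite{rad}, and the position-based model is treated in~\cite{lag,kom,top}. These works maximize an expected reward that is observed. Bandits with nonlinear welfare~\cite{hos,zvl,ag,pfs} attribute each observation to a known agent. The closest work is~\cite{zhou}, whose click model and CUF we use. With labels and $L=1$, it states a regret bound of order $NMK\sqrt T\ln T$ for fixed $f$ and $a$. Our bound without labels is smaller in $M$ and $K$ and larger in $N$ and $1/a$. Outside bandits, fairness without demographics is usually approached through robust surrogates~\cite{hash} or partial identification from proxies~\cite{kmz}. We compete with the exact optimum for the true groups.

\textbf{2) Mixtures with grouped samples:}
The number $2N-1$ is the classical identifiability threshold for mixtures of binomials~\cite{tei} and for general grouped samples~\cite{rss,vs}. Linear independence lowers it~\cite{vsa}, by Kruskal's theorem and its multiway form~\cite{kru,sb}. That theorem is sharp~\cite{der} and has robust versions~\cite{bcv}. Our Lemma~\ref{lem:stable} is a variant of these results, and our lower bounds use standard moment matching. Identifiability alone does not decide the regret, as the middle column of the table shows.

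Kwon et al.~\cite{kwon22} study bandits with a hidden type in each episode and maximize expected reward. For $L\ge2N-1$ they recover the mixture to accuracy $\epsilon$ from moments of accuracy about $\epsilon^{2N-1}$. Exploring with such an estimator and then committing gives regret of order $T^{1-1/(4N-1)}$ for a Lipschitz CUF. Theorem~\ref{thm:anchor} lowers this exponent to $1/2$ for our utilities. Our second policy borrows their idea of a small core of arms.

\textbf{3) Techniques:}
The identity in Lemma~\ref{lem:cuf} is the variational formula for a resolvent that underlies Gauss quadrature bounds~\cite{gm}. Lemma~\ref{lem:read}(b) truncates an inverse binomial sampling estimator~\cite{deg}. Accuracy levels and determinant counting come from linear bandits~\cite{auer,aps}, and optimism with spliced earlier policies is used for latent MDPs in~\cite{kwon24}. The three rates in the table are familiar from finite partial monitoring~\cite{bar}.

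\section{System model and problem formulation}

\textbf{1) System Setup:}
There are $M$ arms, $K\le M$ positions and $N\ge2$ user types. Fix $a\in(0,1)$. A \emph{type} is a pair $x=(\bm\rho,\bm\mu)$, where the position preference $\bm\rho$ is a probability vector on $[K]$ and $\bm\mu\in[a,1]^M$ lists the arm means. A \emph{slot} is a pair $e=(k,j)$ of a position and an arm, and $x(e)=\rho_k\mu_j$. A ranking $\sigma$ puts $K$ distinct arms in the $K$ positions, and we identify it with its set of $K$ slots.

A \emph{population} $P$ consists of types $x_1,\dots,x_N$ and a probability vector $\bm\lambda$ of arrival rates. We write $P[F]=\sum_i\lambda_iF(x_i)$. The set of all populations is $\cP_N$. Rates may vanish and types may coincide, so $N$ is only an upper bound on the number of groups.

\smallskip
\textbf{2) Agent-User Interaction Protocol:}
In session $t=1,\dots,T$, the learner first chooses rankings $\sigma_{t,1},\dots,\sigma_{t,L}$. A fresh user then arrives, of type $x_i$ with probability $\lambda_i$. The rankings thus cannot depend on the user, which is equal treatment. When a ranking $\sigma$ is shown to a user of type $x$, at most one slot is clicked, and $e\in\sigma$ is clicked with probability $x(e)$. The click and miss rates are
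\[
u_x(\sigma)=\sum_{e\in\sigma}x(e)\in[a,1],\qquad w_x(\sigma)=1-u_x(\sigma).
\]
The $L$ impressions are independent given the type. The learner sees the clicks but \emph{never the type}.

\smallskip
\textbf{3) Regret Modeling:}
The CUF is $\Gamma_P(\sigma)=\sum_i\lambda_if(u_{x_i}(\sigma))$, and the \emph{gap} of $\sigma$ is $\max_{\tau}\Gamma_P(\tau)-\Gamma_P(\sigma)$. The regret is
\[
R_T(P)=\E\sum_{t=1}^T\frac1L\sum_{l=1}^L\Big(\max_\tau\Gamma_P(\tau)-\Gamma_P(\sigma_{t,l})\Big).
\]
For $L=1$ this is the equal treatment regret of~\cite{zhou}. For a class $\cP\subseteq\cP_N$, let $R_T^*(\cP)$ be the infimum over policies of $\sup_{P\in\cP}R_T(P)$. Policies know $f$, $\cP$ and $T\ge3$. The notation $\tO$ hides logarithmic factors.

\begin{assumption}\label{ass}
For some probability measure $\nu$ on $[0,1]$ other than the point mass at $0$,
\[
f(u)=-\int h_z(1-u)\,\nu(dz),\qquad\text{where}\quad h_z(w)=\frac{w}{1-zw}=\sum_{n\ge1}z^{n-1}w^n .
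\]
\end{assumption}

Comparing power series shows that the uniform measure gives $f=\ln$, and that the $\mathrm{Beta}(1-\beta,1+\beta)$ law gives $f(u)=(u^\beta-1)/\beta$ for $0<|\beta|<1$. The point mass at $1$ gives $\beta=-1$. The excluded measure gives the utilitarian CUF, for which labels are not needed. The assumption is in force throughout. On $[a,1]$ it implies that $-1/a\le f\le0$, that $1\le f'\le a^{-2}$, and that $f^{(r)}>0$ for every odd $r$.

\smallskip
\textbf{4) Diverse Populations:}
For $0\le p,q\le N-1$ and $\gamma>0$, let $\cP_{p,q,\gamma}$ be the compact class of populations with all $\lambda_i\ge\gamma$ and
\begin{align*}
\Big\|\sum_ic_i\bm\rho_i\Big\|_\infty&\ge\gamma\|c\|_1\quad\text{whenever $c$ has at most $p+1$ nonzero entries},\\
\Big\|\sum_ic_i\bm\mu_i\Big\|_\infty&\ge\gamma\|c\|_1\quad\text{whenever $c$ has at most $q+1$ nonzero entries}.
\end{align*}

\section{Policy design and analysis}

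Section~\ref{sec:pre} builds the estimators, Section~\ref{sec:pol} describes two policies, and Section~\ref{sec:reg} states the regret bounds with proof sketches. Full proofs are in the supplementary material.

\subsection{Preliminaries}\label{sec:pre}

\textbf{1) Statistics That Replace the Label:}
No statistic of finitely many impressions is unbiased for $h_z(w)$ at all $w$ when $z>0$. We only need one that is accurate at the $N$ types present.

Let $B\ge1/a$. A compact class $\cP\subseteq\cP_N$ is \emph{$(m,b,B)$-readable} if there is a summary $Z$ of the outcomes of $m$ impressions, taking at most $b$ values, with the following property. For every $P\in\cP$, ranking $\sigma$ and $z\in[0,1]$, there is a function $v$ with $|v|\le B$ such that the mean $V(x)$ of $v(Z)$, when $\sigma$ is shown $m$ times to type $x$, satisfies
\begin{equation}\label{eq:read}
|V(x_i)-h_z(w_{x_i}(\sigma))|\le1/T\qquad\text{for every type $x_i$ of $P$.}
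\end{equation}
The function $v$ may depend on the unknown $P$. It is used only in the analysis.

\begin{lemma}\label{lem:read}
\emph{(a)} For every integer $d\ge1$, the class $\cP_N$ is $(Nd-1,\,Nd,\,2Nd\kappa^N)$-readable, where
\[
\kappa=\max\Big\{1,\frac{(1-a)^d}{1-(1-a)^d}\Big\}.
\]
\emph{(b)} The class $\cP_N$ is $(m,m+1,m)$-readable for $m=\lceil\ln(T/a)/a\rceil$.

\noindent\emph{(c)} Let $\pi_{i,\sigma}\in\mathbb R^{K+1}$ be the law of one impression of $\sigma$ for type $i$, and let $0<\gamma\le1$. The class of populations with $\|\sum_ic_i\pi_{i,\sigma}\|_1\ge\gamma\|c\|_1$ for all $c$ and $\sigma$ is $(1,K+1,1/(a\gamma))$-readable.
\end{lemma}

\textbf{2) CUF Estimator:}
Let $L\ge2m+1$. The \emph{experiment} $(\tau,\sigma,\tau')$ is a session that shows $\tau$ for $m$ impressions, then $\tau'$ for $m$ impressions, and then $\sigma$ until the end. Its \emph{record} is $(Z,Z',W)$. Here $Z$ and $Z'$ summarize the first two blocks, and $W\in\{0,1\}$ indicates that impression $2m+1$ got no click. Let $\Lambda_P(\tau,\sigma,\tau')$ be the law of the record. Define
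\[
\Phi_z(w,V,V')=w+zw(V+V')-z(1-zw)VV'.
\]

\begin{lemma}\label{lem:cuf}
For $z\in[0,1]$, $w\in[0,1)$ and all real $V,V'$,
\begin{equation}\label{eq:id}
h_z(w)-\Phi_z(w,V,V')=z(1-zw)\big(V-h_z(w)\big)\big(V'-h_z(w)\big).
\end{equation}
If $P$ and $Q$ lie in an $(m,b,B)$-readable class, then for every ranking $\sigma$,
\begin{equation}\label{eq:on}
|\Gamma_P(\sigma)-\Gamma_Q(\sigma)|\le(1+B)^2\big(\|\Lambda_P(\sigma,\sigma,\sigma)-\Lambda_Q(\sigma,\sigma,\sigma)\|_1+1/T\big).
\end{equation}
\end{lemma}

By~\eqref{eq:on}, a population that fits the clicks on $\sigma$ has nearly the right welfare at $\sigma$, even if its types are wrong. When $V=V'$, the right side of~\eqref{eq:id} is nonnegative. This one-sided bound will transfer information between rankings.

\smallskip
\textbf{3) Moment Estimator:}
A \emph{moment of order $l$} is a number $\sum_i\lambda_ix_i(e_1)\cdots x_i(e_l)$. For $l\le L$ it is the probability that $e_1,\dots,e_l$ are all clicked in a session whose first $l$ rankings contain these slots in turn. By Hoeffding's inequality, $\lceil\ln(2T^2)/(2\epsilon^2)\rceil$ such sessions estimate it to accuracy $\epsilon$, except with probability $T^{-2}$.

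\begin{lemma}\label{lem:stable}
Let $L(p+q)\ge2N-1$. There is $C=C(N,M,K,L,a,\gamma)$ with the following property. If all moments of orders $L-1$ and $L$ of $P,Q\in\cP_{p,q,\gamma}$ differ by at most $\epsilon$, then after relabeling the types, all their parameters differ by at most $C\epsilon$. The condition $M\ge K$ is not needed here.
\end{lemma}

\subsection{Policy design for long and short sessions}\label{sec:pol}

\textbf{1) AnchorRank:}
Given an $(m,b,B)$-readable class $\cP$, set
\begin{gather*}
\iota=\ln(8KMb^2T^5),\qquad \epsilon_\ell=2^{-\ell},\qquad n_\ell=4^\ell\lceil64b^2\iota\rceil,\\
A=1+N\log_2(1+B^2T^2),\qquad H=A(1+B)^2.
\end{gather*}
Each level $\ell\ge0$ keeps a list $\mathcal A_\ell$ of \emph{anchors} and a list $\mathcal S_\ell$ of \emph{probes}. Both are lists of rankings, and repeated entries count separately. Every experiment in $\mathcal A_\ell\times\mathcal S_\ell\times\mathcal A_\ell$ is run for one batch of $n_\ell$ sessions. Let $c_\ell(e)$ be the number of probes that contain the slot $e$. A ranking $\sigma$ is \emph{covered} at level $\ell$ if $\sum_{e\in\sigma}1/c_\ell(e)\le1$, where $1/0=\infty$.

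For anchors $\tau,\tau'\in\mathcal A_\ell$ and a covered $\sigma$, we form an estimate $\hat\Lambda_\ell(\tau,\sigma,\tau')$ from the level-$\ell$ batches with this pair of anchors. For each slot $e\in\sigma$, take the $c_\ell(e)n_\ell$ sessions whose probe contains $e$, and compute the frequency of the event
\[
\{Z=\zeta,\ Z'=\zeta',\ e\text{ is clicked in impression }2m+1\}.
\]
The entry $(\zeta,\zeta',0)$ of $\hat\Lambda_\ell$ is the sum of these frequencies over $e\in\sigma$. The entry $(\zeta,\zeta',1)$ is the frequency of $\{Z=\zeta,Z'=\zeta'\}$ over all probes, minus that sum. The confidence set is
\[
\mathcal C=\big\{Q\in\cP:\ \|\Lambda_Q(\tau,\sigma,\tau')-\hat\Lambda_\ell(\tau,\sigma,\tau')\|_1\le\epsilon_\ell\ \text{ for all }\ell,\ \tau,\tau'\in\mathcal A_\ell,\ \sigma\text{ covered at level }\ell\big\}.
\]

\begin{algorithm}[ht]
\caption{The AnchorRank Policy (stopped after $T$ sessions).}
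\begin{algorithmic}[1]
\State \textbf{Initialization:} all lists are empty
\For{epoch $=1,2,\dots$}
\State Choose $Q\in\mathcal C$ and $\sigma$ to maximize $\Gamma_Q(\sigma)$ (choose arbitrarily if $\mathcal C=\emptyset$)
\For{$\ell=0,1,\dots$}
\State \emph{Test:} run $(\sigma,\sigma,\sigma)$ for $n_\ell$ new sessions
\State Choose $\hat Q\in\cP$ with $\Lambda_{\hat Q}(\sigma,\sigma,\sigma)$ closest in $\ell^1$ to the empirical law of these records
\State Leave the inner loop if $\Gamma_Q(\sigma)-\Gamma_{\hat Q}(\sigma)>6H\epsilon_\ell$
\EndFor
\State Append $\sigma$ to $\mathcal A_\ell$ if it is covered at level $\ell$, and to $\mathcal S_\ell$ otherwise
\State Run the batches of level $\ell$ that are now missing, and recompute $\mathcal C$
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{2) MomentRank:}
For diverse populations and short sessions, we explore and then commit. A core set of arms keeps the exploration linear in $M$. Define $\operatorname{dist}(j,j')^2=\sum_i\lambda_i(\mu_{i,j}-\mu_{i,j'})^2$. Since $\mu_{i,j}=\sum_kx_i(k,j)$, this is a signed sum of $4K^2$ moments of order two.

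\begin{algorithm}[ht]
\caption{The MomentRank Policy (stopped after $T$ sessions).}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $\eta=\gamma^3/12$, $\epsilon=(M\ln T/T)^{1/3}$, $J=\emptyset$
\For{$j=1,\dots,M$}
\State Estimate $\operatorname{dist}(j,j')^2$ to accuracy $\eta$ for all $j'\in J$; add $j$ to $J$ if all estimates exceed $2\eta$
\EndFor
\State For each arm $j$, estimate to accuracy $\epsilon$ all moments of orders $L-1$ and $L$ on the arms $J\cup\{j\}$
\State Choose $Q\in\cP_N$ that is within $\epsilon$ of these estimates and whose restriction to $J$ is in $\cP_{p,q,\gamma/2}$
\State Show a maximizer of $\Gamma_Q$ from now on (any ranking if no such $Q$ exists)
\end{algorithmic}
\end{algorithm}

Both policies solve nonconvex problems over populations and rankings. Our guarantees concern regret only, and we do not claim polynomial running time.

\subsection{Regret analysis}\label{sec:reg}

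\begin{theorem}[Equal treatment with AnchorRank]\label{thm:anchor}
If $\cP$ is $(m,b,B)$-readable and $L\ge2m+1$, then for every $P\in\cP$, AnchorRank satisfies
\[
R_T(P)=\mathcal O\big(A^2B^2b\sqrt{\iota KMT\ln T}\big)
\]
with an absolute constant. In particular, the following bounds hold.
\begin{enumerate}
\item[(i)] If $L\ge2N-1$, then $R^*_T(\cP_N)\le\max\{1,1/a-1\}^{2N}\,\tO(N^7\sqrt{KMT})$.
\item[(ii)] If $L\ge2N\lceil1/a\rceil-1$, then $R^*_T(\cP_N)=\tO(N^5a^{-3}\sqrt{KMT})$.
\item[(iii)] If $L\ge2\lceil\ln(T/a)/a\rceil+1$, then $R^*_T(\cP_N)=\tO(N^2a^{-3}\sqrt{KMT})$.
\item[(iv)] If $L\ge3$, the regret on the class of Lemma~\ref{lem:read}(c) is $\tO(N^2K(a\gamma)^{-2}\sqrt{KMT})$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
A ranking that reaches level $\ell$ has gap $\mathcal O(H\epsilon_\ell)$, so it suffices to show that the lists stay short. Suppose that the statistics of a covered candidate are, on the true types, close to combinations of the anchors' statistics. Then~\eqref{eq:id} gives an upper bound on its welfare that is valid for every population, nearly tight for the true one, and already measured. Such a candidate passes the test. Each new anchor therefore adds a direction in $\mathbb R^N$, which can happen at most $A$ times.
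\end{proof}

The dependence on $M$ and $T$ is optimal up to logarithms, even with labels. Indeed, let $a\le1/2$ and $M\ge2$, and let all types coincide and look only at position $1$. This is an $M$-armed bandit with $LT$ pulls. Since $f'\ge1$, the regret is $\Omega(\min\{T,\sqrt{MT/L}\})$ by the standard lower bound~\cite{acfs}.

\begin{theorem}[Equal treatment with MomentRank]\label{thm:moment}
If $L(p+q)\ge2N-1$, then for every $P\in\cP_{p,q,\gamma}$, MomentRank satisfies
\[
R_T(P)\le C\,(M\ln T)^{1/3}\,T^{2/3},
\]
where $C$ depends only on $N,K,L,a,\gamma$.
\end{theorem}

\begin{proof}[Proof Sketch]
The core $J$ has bounded size and inherits the diversity of $P$. Lemma~\ref{lem:stable}, applied to each set $J\cup\{j\}$, recovers all parameters to accuracy $\mathcal O(\epsilon)$.
\end{proof}

\begin{theorem}[Minimax regret at every session length]\label{thm:phase}
Let $0\le p,q\le N-1$, $K\ge p+1$, $M\ge K+q+2$ and $D=\max\{1,p+q\}$. For all sufficiently small $\gamma>0$, as $T\to\infty$ with the other parameters fixed,
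\[
R_T^*(\cP_{p,q,\gamma})=
\begin{cases}
\Theta(T)&\text{if }LD\le2N-2,\\
\widetilde\Theta(T^{2/3})&\text{if }L\le2N-2<LD,\\
\widetilde\Theta(\sqrt T)&\text{if }L\ge2N-1.
\end{cases}
\]
For $M\ge K+2$, the same holds for the class $\cP_N$ of all populations, with $D=1$.
\end{theorem}

\begin{proof}[Proof Sketch]
For the first case, we place the types on a curve along which click probabilities are polynomials of degree $D$. A session then reveals only $LD$ moments of a measure on the line. For the second case, we choose the curve so that the click probabilities of the two best rankings are affine. These rankings reveal only $L$ moments, while their comparison depends on moment $2N-1$. The learner must show bad rankings in order to compare the good ones.
\end{proof}

In the hard populations of the second case, the types are diverse but behave identically under one of the best rankings. The condition in Theorem~\ref{thm:anchor}(iv) excludes this. Our last result shows that the session lengths in parts (ii) and (iii) have the right order.

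\begin{theorem}[Sessions need enough clicks]\label{thm:clicks}
Let $f=\ln$, $a\le1/2$, $M\ge2$ and $r=\min\{N,\lfloor\frac14\log_{10}T\rfloor\}$. If $L\le10^{-5}\,r/a$, then $R^*_T(\cP_N)\ge4^{r-2}\sqrt T$.
\end{theorem}

\begin{proof}[Proof Sketch]
Two distributions of click rates in $[a,2a]$ can share $r-1$ moments and differ in welfare by $e^{-\mathcal O(r)}$. A session separates them with divergence only $\mathcal O(La/r)^r$.
\end{proof}

\section{Conclusion}

Group labels are not needed to learn a fair ranking. Anonymous sessions of $2N-1$ impressions give the optimal dependence on the horizon and on the number of arms, and shorter sessions give the rates in Theorem~\ref{thm:phase}. Several points remain open. We do not know the best powers of $N$, $K$ and $1/a$ in Theorem~\ref{thm:anchor}. The constant in Theorem~\ref{thm:moment} comes from compactness and is not explicit. We have also not studied efficient implementations, or users whose clicks within a session are dependent given their type.

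\newpage
\noindent{\bf\LARGE Supplementary Material}

\section{Proof of Lemma~\ref{lem:read}}

In (a) and (b), $Z$ is the number of clicks. It suffices to construct a bounded statistic of the sequence of click indicators. Its conditional expectation given $Z$ does not depend on the type, and it has the same mean and obeys the same bound.

(a) Write $h_z(w)=\sum_{j=0}^{d-1}w^j\phi_j(w^d)$, where each $\phi_j$ is a power series with coefficients in $[0,1]$. Put $y_i=w_{x_i}(\sigma)^d\le(1-a)^d$. Divided differences of monomials at nonnegative nodes, repeated or not, are nonnegative. Comparison with the series of $1/(1-y)$ thus gives
\[
0\le\phi_j[y_1,\dots,y_i]\le\prod_{l\le i}\frac1{1-y_l}.
\]
By Newton's interpolation formula, the polynomial
\[
\sum_{j=0}^{d-1}w^j\sum_{i=1}^N\phi_j[y_1,\dots,y_i]\prod_{l<i}(w^d-y_l)
\]
equals $h_z(w)$ at the $N$ miss rates $w_{x_i}(\sigma)$.

Split the $Nd-1$ impressions into $N-1$ blocks of length $d$ and a last block of length $d-1$. In the factor $w^d-y_l$, replace $w^d$ by the indicator $I_l$ that block $l$ has no click. Replace $w^j$ by the indicator that the first $j$ impressions of the last block have no click. By independence, the resulting statistic is unbiased for the polynomial. We have $|I_l-y_l|/(1-y_l)\le\kappa$ and $1/(1-y_i)\le2\kappa$, so each of the $Nd$ terms is at most $2\kappa^N$ in absolute value. Also $2Nd\kappa^N\ge d/(1-(1-a)^d)\ge1/a$.

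(b) Use $\sum_{n=1}^mz^{n-1}\mathbf 1\{\text{the first $n$ impressions have no click}\}$. This statistic is at most $m$, and its bias is at most $(1-a)^m/a\le1/T$.

(c) Since $0\le h_z\le1/a$, the linear functional $\sum_ic_i\pi_{i,\sigma}\mapsto\sum_ic_ih_z(w_{x_i}(\sigma))$ is well defined and has norm at most $1/(a\gamma)$ with respect to $\|\cdot\|_1$. A Hahn--Banach extension to $\mathbb R^{K+1}$ is the required function $v$ of the outcome of one impression. \qed

\section{Proof of Lemma~\ref{lem:cuf}}

Write $h=h_z(w)$. Then $(1-zw)h=w$ and $zwh=h-w$. The right side of~\eqref{eq:id} therefore equals $z(1-zw)VV'-zw(V+V')+h-w$, which is the left side.

For~\eqref{eq:on}, fix $z$. Let $v$ and $v'$ satisfy~\eqref{eq:read} for $P$ and $Q$ respectively, with means $V$ and $V'$. In the experiment $(\sigma,\sigma,\sigma)$, the statistic $\Phi_z(W,v(Z),v'(Z'))$ is at most $(1+B)^2$ in absolute value. The function $\Phi_z$ is affine in each argument, and the three arguments are independent given the type. So the mean of this statistic for type $x$ is $\Phi_z(w_x(\sigma),V(x),V'(x))$.

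At a type of $P$ or of $Q$, one of the last two factors in~\eqref{eq:id} is at most $1/T$ in absolute value, and the other is at most $2B$. Writing $h_z$ for the function $x\mapsto h_z(w_x(\sigma))$, we get
\[
|P[h_z]-Q[h_z]|\le(1+B)^2\|\Lambda_P(\sigma,\sigma,\sigma)-\Lambda_Q(\sigma,\sigma,\sigma)\|_1+4B/T .
\]
Now use $4B\le(1+B)^2$ and integrate against $\nu$. \qed

\section{Proof of Lemma~\ref{lem:stable}}

Since $p+q\le2N-2$, we have $L\ge2$. View $x_i$ as the tensor $\bm\rho_i\otimes\bm\mu_i$. The moments form the polynomial map
\[
\Psi(P)=\Big(\sum_i\lambda_ix_i^{\otimes L},\ \sum_i\lambda_ix_i^{\otimes(L-1)}\Big).
\]
Write $x_i^{\otimes L}=y_i^1\otimes\dots\otimes y_i^n$ as follows. If $p,q\ge1$, the $n=2L$ factors are copies of $\bm\rho_i$ and $\bm\mu_i$, with degrees $d_s=p$ and $d_s=q$ respectively. Otherwise the $n=L$ factors are copies of $x_i$, with degree $d_s=p+q$. In both cases, any $d_s+1$ of the vectors $y_1^s,\dots,y_N^s$ are linearly independent, and
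\[
1\le d_s\le N-1,\qquad \sum_sd_s=L(p+q)\ge2N-1.
\]
In particular $n\ge3$. For any $i$ and any set of at most $d_s$ other indices, some linear form on factor $s$ vanishes at those indices and not at $i$.

The factors of $x_i^{\otimes(L-1)}$ have total degree $(L-1)(p+q)\ge N-1$. A product of such forms therefore isolates any one index. Hence the tensors $x_i^{\otimes(L-1)}$ are linearly independent, and so are the tensors $x_i^{\otimes L}$.

\emph{Step 1: $\Psi$ is injective up to relabeling.}
We use the following theorem~\cite{kru,sb}. Consider a sum of $N$ nonzero rank-one tensors with $n\ge3$ factors, in which any $k_s$ of the $N$ vectors in factor $s$ are linearly independent. If $\sum_sk_s\ge2N+n-1$, then every decomposition of this sum into $N$ rank-one tensors has the same terms up to order.

The theorem applies with $k_s=d_s+1$. If $\Psi(P)=\Psi(P')$, then after relabeling $x_i'=c_ix_i$ with $c_i>0$ and $\lambda_i'c_i^L=\lambda_i$. Independence of the $x_i^{\otimes(L-1)}$ gives $\lambda_i'c_i^{L-1}=\lambda_i$. So $c_i=1$ and $\lambda_i'=\lambda_i$. Summing $x_i$ over positions recovers $\bm\mu_i$, and then $\bm\rho_i$ is determined.

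\emph{Step 2: the derivative of $\Psi$ is injective.}
Take a direction $(\dot\lambda_i,\dot{\bm\rho}_i,\dot{\bm\mu}_i)_i$ with $\sum_k\dot\rho_{i,k}=0$ along which the derivative vanishes. Fix an index $i$, a factor $s$, and a set $S\not\ni i$ of $d_s-1$ indices. List the $N-1$ indices other than $i$, starting with those of $S$, and write this list twice in a row. Assign the first $d_s-1$ entries to factor $s$. Assign the rest in consecutive runs, at most $d_{s'}$ entries to each other factor $s'$. This is possible because $\sum_{s'}d_{s'}-1\ge2N-2$. Runs have length at most $N-1$, so the two copies of an index go to different factors.

For each $s'\ne s$, choose a linear form that vanishes on its run and not at $i$. For factor $s$, take any form $\phi$ that vanishes on $S\cup\{i\}$. Apply the product of these forms to the derivative of $\sum_j\lambda_jy_j^1\otimes\dots\otimes y_j^n$. For $j\ne i$, two factors vanish, so every term of the product rule is zero. For $j=i$, only a nonzero multiple of $\phi(\dot y_i^s)$ remains. Hence $\phi(\dot y_i^s)=0$ for all such $\phi$, that is,
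\[
\dot y_i^s\in\operatorname{span}\{y_j^s:j\in S\cup\{i\}\}.
\]
This also holds after any $j\in S$ is exchanged for an index outside $S\cup\{i\}$. The $d_s+1$ vectors involved are independent, so the coefficient of $y_j^s$ is zero. Thus $\dot y_i^s$ is a multiple of $y_i^s$ for all $s$, and $\dot x_i=c_ix_i$ for some $c_i$.

Linear independence now gives $\dot\lambda_i+L\lambda_ic_i=0$ and $\dot\lambda_i+(L-1)\lambda_ic_i=0$. So $\dot\lambda_i=0$ and $\dot x_i=0$. Summing over positions gives $\dot{\bm\mu}_i=0$, and then $\dot{\bm\rho}_i=0$.

\emph{Step 3: compactness.}
If the lemma fails, there are pairs $P_n\ne Q_n$ in the class, labeled to minimize their parameter distance, with $\|\Psi(P_n)-\Psi(Q_n)\|/\|P_n-Q_n\|\to0$. Pass to convergent subsequences. By Step 1 the limits agree up to relabeling, so $\|P_n-Q_n\|\to0$. Any limit point of $(P_n-Q_n)/\|P_n-Q_n\|$ is then a unit direction along which the derivative of $\Psi$ at the common limit vanishes. This contradicts Step 2. \qed

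\section{Proof of Theorem~\ref{thm:anchor}}

A test at level $\ell$ can be completed only if $4^\ell\le T$. So $\epsilon_\ell\ge1/T$ at every level where a decision is made.

\emph{Step 1: the good event.}
Fix a level, two places in its anchor list, a pair $(\zeta,\zeta')$ and a slot $e$. Once both anchors exist, the indicators that enter the corresponding frequency are Bernoulli given the past, with one fixed mean $\pi$. This is because the chance that $e$ is clicked does not depend on the rest of the probe. By Bernstein's inequality, the average $\hat\pi$ of the first $n$ of them satisfies
\begin{equation}\label{eq:bern}
|\hat\pi-\pi|\le\sqrt{2\pi\iota/n}+\iota/n
\end{equation}
except with probability $2e^{-\iota}$. The same holds for the frequencies of $\{Z=\zeta,Z'=\zeta'\}$ and for the at most $2b^2$ frequencies of each test. Counting all sample sizes, there are at most $4KMb^2T^4$ such statements. They all hold with probability at least $1-1/T$. The complement adds at most $1/a$ to the regret, so we assume from now on that they hold.

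Put $\xi=b\sqrt{\iota/n_\ell}\le\epsilon_\ell/8$, and let $\sigma$ be covered at level $\ell$. Sum~\eqref{eq:bern} over $(\zeta,\zeta')$ and $e\in\sigma$, with $n=c_\ell(e)n_\ell$. The means sum to at most $1$, and the values $\iota/n$ sum to at most $\xi^2$. By Cauchy--Schwarz, the total error is at most $\sqrt2\xi+\xi^2$. The frequencies of $\{Z=\zeta,Z'=\zeta'\}$ obey the same bound. Hence
\[
\|\hat\Lambda_\ell(\tau,\sigma,\tau')-\Lambda_P(\tau,\sigma,\tau')\|_1\le3(\sqrt2\xi+\xi^2)\le\epsilon_\ell ,
\]
and $P\in\mathcal C$ at the start of every epoch. Likewise, the empirical law in a level-$\ell$ test is within $2\xi+2\xi^2\le\epsilon_\ell$ of the true law.

\emph{Step 2: what a test shows.}
The fitted law $\Lambda_{\hat Q}(\sigma,\sigma,\sigma)$ is within $2\epsilon_\ell$ of the true law. By~\eqref{eq:on}, $|\Gamma_{\hat Q}(\sigma)-\Gamma_P(\sigma)|\le3H\epsilon_\ell$. If the inner loop is left at level $\ell$, then
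\begin{equation}\label{eq:fail}
\Gamma_Q(\sigma)-\Gamma_P(\sigma)>3H\epsilon_\ell .
\end{equation}
Otherwise this difference is at most $9H\epsilon_\ell$. Since $P\in\mathcal C$, we have $\Gamma_Q(\sigma)\ge\max_\tau\Gamma_P(\tau)$, so the difference bounds the gap of $\sigma$. Thus a candidate that reaches level $\ell\ge1$ has gap at most $18H\epsilon_\ell$. This also holds for $\ell=0$, because all gaps are at most $1/a\le B$.

\emph{Step 3: each level has at most $S=2KM(1+\ln T)$ probes.}
A ranking that is appended as a probe was not covered. Just after it is appended, it therefore satisfies $\sum_{e\in\sigma}1/c_\ell(e)\ge1/2$. When we sum this over all probes, each of the $KM$ slots contributes a harmonic sum of at most $1+\ln T$.

\emph{Step 4: each level has at most $A$ anchors.}
Fix a level and write $\epsilon=\epsilon_\ell$. For a ranking $\sigma$ and $z\in[0,1]$, let $V_{\sigma,z}$ be the mean function in~\eqref{eq:read} for the true population. Let $g_{\sigma,z}=(V_{\sigma,z}(x_i))_i\in[-B,B]^N$. We attach to each anchor $\tau$ a value $z_\tau$, arbitrary for the first anchor, and write $V_\tau=V_{\tau,z_\tau}$ and $g_\tau=g_{\tau,z_\tau}$. Let
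\[
\Sigma=\epsilon I+\sum_{\tau\in\mathcal A_\ell}g_\tau g_\tau^\top .
\]
Suppose that $1\le|\mathcal A_\ell|\le A$, and that an epoch with optimistic pair $(Q,\sigma)$ is about to append $\sigma$ to $\mathcal A_\ell$. We claim that $g_{\sigma,z}^\top\Sigma^{-1}g_{\sigma,z}>1$ for some $z$.

Suppose not, and fix $z$. Put $c_\tau=g_\tau^\top\Sigma^{-1}g_{\sigma,z}$ and $r=\epsilon\Sigma^{-1}g_{\sigma,z}$. Then
\[
g_{\sigma,z}=\sum_\tau c_\tau g_\tau+r,\qquad\|c\|_2^2+\|r\|_2^2/\epsilon=g_{\sigma,z}^\top\Sigma^{-1}g_{\sigma,z}\le1 .
\]
So $\|c\|_1\le\sqrt A$ and $\|r\|_\infty\le\sqrt\epsilon$. Consider the following functions of the type $x$:
\[
w=w_x(\sigma),\qquad h=h_z(w),\qquad V=\sum_\tau c_\tau V_\tau(x),\qquad\Phi=\Phi_z(w,V,V).
\]
At each true type, $|V-h|\le\sqrt\epsilon+1/T\le2\sqrt\epsilon$. By~\eqref{eq:id}, $0\le h-\Phi\le(V-h)^2$ at \emph{every} type. Therefore
\[
P[h]\le P[\Phi]+4\epsilon,\qquad Q[h]\ge Q[\Phi].
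\]
The second inequality needs no information about the types of $Q$. Now expand
\[
\Phi=w+2z\sum_\tau c_\tau\,wV_\tau-z\sum_{\tau,\tau'}c_\tau c_{\tau'}\,(1-zw)V_\tau V_{\tau'} .
\]
The functions $w$, $wV_\tau$ and $(1-zw)V_\tau V_{\tau'}$ are means of statistics of the record of $(\tau,\sigma,\tau')$. These statistics are bounded by $1$, $B$ and $B^2$ respectively. Since $\sigma$ is covered and $P,Q\in\mathcal C$, the laws of this record under $P$ and $Q$ are within $2\epsilon$ in $\ell^1$. Hence
\[
P[h]-Q[h]\le4\epsilon+2\epsilon(1+B\sqrt A)^2\le3H\epsilon ,
\]
where we used $H\ge4$. Integrating over $z$ gives $\Gamma_Q(\sigma)-\Gamma_P(\sigma)\le3H\epsilon$. This contradicts~\eqref{eq:fail} and proves the claim.

Attach to $\sigma$ a value of $z$ given by the claim. Then $\det\Sigma$ at least doubles. So if the list now has $n\le T$ anchors, then
\[
2^{n-1}\le\frac{\det\Sigma}{\epsilon^N}\le\Big(\frac{\operatorname{tr}\Sigma}{N\epsilon}\Big)^N\le\Big(1+\frac{nB^2}{\epsilon}\Big)^N\le(1+B^2T^2)^N .
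\]
Thus $n\le A$, and the bound follows by induction.

\emph{Step 5: summation.}
Assign each epoch to the last level that it reaches. At most $A+S+1$ epochs are assigned to level $\ell$, and the tests of each use at most $2n_\ell$ sessions. The batches of level $\ell$ use at most $A^2Sn_\ell$ sessions. In total these epochs use at most $\min\{T,4^\ell G\}$ sessions, where $G=7A^2Sn_0$. Every ranking shown in them has reached level $\ell$ as a candidate. By Step 2, the regret on the good event is at most
\[
18H\sum_{\ell\ge0}\min\{2^{-\ell}T,\,2^\ell G\}\le72H\sqrt{GT}=\mathcal O\big(A^2B^2b\sqrt{\iota KMT\ln T}\big).
\]
For (i), use Lemma~\ref{lem:read}(a) with $d=1$. Then $\kappa=\max\{1,1/a-1\}$ and $A=\tO(N^2)$. For (ii), take $d=\lceil1/a\rceil$, so that $(1-a)^d\le1/2$, $\kappa=1$ and $A=\tO(N)$. Parts (iii) and (iv) follow from Lemma~\ref{lem:read}(b) and (c), again with $A=\tO(N)$. \qed

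\section{Proof of Theorem~\ref{thm:moment}}

Constants below depend only on $N,K,L,a,\gamma$. We may assume that $\epsilon\le1$, since otherwise the bound $T/a$ suffices. At most $T$ moments are estimated, so with probability at least $1-1/T$ all estimates have their stated accuracy. The complement adds at most $1/a$ to the regret.

Distinct arms of $J$ satisfy $\operatorname{dist}(j,j')^2>\eta$, so $\max_i|\mu_{i,j}-\mu_{i,j'}|>\sqrt\eta$. Hence $|J|\le\lceil\eta^{-1/2}\rceil^N$. Every arm $j$ has some $j'\in J$ with $\operatorname{dist}(j,j')^2\le3\eta=\gamma^3/4$. Since all $\lambda_i\ge\gamma$, this gives $\max_i|\mu_{i,j}-\mu_{i,j'}|\le\gamma/2$. The restriction of $P$ to $J$ therefore lies in $\cP_{p,q,\gamma/2}$, and $P$ itself is a valid choice for $Q$.

For each $j$, the restrictions of $P$ and $Q$ to $J\cup\{j\}$ lie in $\cP_{p,q,\gamma/2}$, and their moments differ by at most $2\epsilon$. By Lemma~\ref{lem:stable}, their parameters agree within $C_1\epsilon$ under some relabeling. Since $p+q\ge1$, distinct types of $P$ differ by at least $\gamma$ in a position preference or in the mean of an arm of $J$. If $2C_1\epsilon<\gamma$, the relabeling is thus the same for all $j$. In that case,
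\[
|\Gamma_P(\sigma)-\Gamma_Q(\sigma)|\le\big(N/a+(K+1)/a^2\big)C_1\epsilon\qquad\text{for all }\sigma .
\]
If $2C_1\epsilon\ge\gamma$, the left side is at most $1/a=\mathcal O(\epsilon)$ anyway. So the final ranking has gap $\mathcal O(\epsilon)$. The exploration estimates $\mathcal O(M)$ moments and takes $\mathcal O(M\ln T/\epsilon^2)$ sessions. The regret is $\mathcal O(M\ln T/\epsilon^2+\epsilon T)$, as claimed. \qed

\section{Proof of Theorem~\ref{thm:phase}}

The three upper bounds are the trivial bound $T/a$, Theorem~\ref{thm:moment} and Theorem~\ref{thm:anchor}(i). In the middle case $D\ge2$, so $D=p+q$. It remains to prove the lower bounds for $\cP_{p,q,\gamma}$. Those for $\cP_N$ follow by taking $p=q=0$.

Let $r=2N-1$, and let $\bm e_k$ be the $k$th unit vector. We start from one of two base types, both with $\bar\rho_k>0$ and $\bar\mu_j\in(a,1)$.
\begin{itemize}
\item \emph{Tied arms:} $\bar\rho_1>\dots>\bar\rho_K$ and $\bar\mu_1>\dots>\bar\mu_K=\bar\mu_{K+1}>\dots>\bar\mu_M$. Let $\tau=(1,\dots,K-1,K+1)$.
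\item \emph{Tied positions:} $\bar\rho_1=\bar\rho_2>\dots>\bar\rho_K$ and $\bar\mu_1>\dots>\bar\mu_M$. Let $\tau=(2,1,3,\dots,K)$.
\end{itemize}
By the rearrangement inequality, $\sigma=(1,\dots,K)$ and $\tau$ are the only rankings with the largest click rate, which we call $u_0$. By continuity, there are $c_0>0$ and a neighborhood $U$ of the base type such that all other rankings have gap at least $c_0$ in every population with types in $U$. We take $U$ so small that all outcome probabilities are bounded away from zero on it.

Our types will lie on a curve $(\bm\rho(t),\bm\mu(t))$. We use the following consequence of Vandermonde's determinant.

\smallskip
\noindent$(*)$ If the span of the coordinates of $\bm\rho(t)$ contains all polynomials of degree at most $p$, then any $p+1$ distinct values of $t$ give independent vectors $\bm\rho(t)$. The same holds for $\bm\mu(t)$ and $q$.

\medskip
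\emph{The bound $\Omega(T)$ when $LD\le2N-2$.}
If $q\ge1$ or $p=0$, use tied arms and add $t/\bar\rho_K$ to $\bar\mu_{K+1}$; set $\chi=0$. Otherwise use tied positions and add $t(\bm e_2-\bm e_1)/(\bar\mu_1-\bar\mu_2)$ to $\bar{\bm\rho}$; set $\chi=1$. Type $t$ has click rate $u_0+t$ under $\tau$ and $u_0-\chi t$ under $\sigma$. Put
\[
g(t)=f(u_0+t)-f(u_0-\chi t).
\]
Then $g(0)=0$ and $g$ is strictly increasing. Also $g^{(r)}>0$, because $r$ is odd.

For small $\delta>0$, give the point $t_j=\theta+j\delta$ the weight $2^{1-r}\binom rj$, for $0\le j\le r$. The even indices form a population $P$ and the odd indices form a population $P'$, each with $N$ types. For every smooth $F$, the mean value theorem for finite differences gives
\begin{equation}\label{eq:diff}
P'[F]-P[F]=2^{1-r}\delta^rF^{(r)}(\xi)\quad\text{for some }\xi\in[t_0,t_r].
\end{equation}
The sum $P[g]+P'[g]$ is negative at $\theta=-r\delta$ and positive at $\theta=0$. Choose $\theta$ so that it vanishes. Then $P[g]<0<P'[g]$. So $\sigma$ is the unique optimum for $P$, and $\tau$ is the unique optimum for $P'$.

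Now add $\eta\sum_{l=1}^pt^l(\bm e_l-\bm e_K)$ to $\bm\rho(t)$, and add $\eta t^l$ to $\mu_{K+1+l}(t)$ for $1\le l\le q$. For small $\eta>0$ the two unique optima persist. The coordinates of $\bm\rho(t)$ sum to $1$ and $\mu_M(t)$ is constant, so $(*)$ applies. Hence $P,P'\in\cP_{p,q,\gamma}$ for all small $\gamma$.

Each click probability $\rho_k(t)\mu_j(t)$ is a polynomial of degree at most $D$. The probability of any outcome of any session thus has degree at most $LD<r$. By~\eqref{eq:diff}, the whole interaction has the same law under $P$ and $P'$. The two gaps of every ranking have a positive sum, so $R_T(P)+R_T(P')=\Omega(T)$.

\medskip
\emph{The bounds $\Omega(T^{2/3})$ when $L\le2N-2$, and $\Omega(\sqrt T)$ for all $L$.}
Use tied arms, and define
\begin{gather*}
\bm\rho(t)=\bar{\bm\rho}+\sum_{l=1}^pt^l(\bm e_l-\bm e_K),\qquad
\mu_k(t)=\frac{\bar\rho_k\bar\mu_k}{\rho_k(t)}\quad(k\le K),\\
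\mu_{K+1}(t)=\frac{\bar\rho_K\bar\mu_K+t}{\rho_K(t)},\qquad
\mu_{K+1+l}(t)=\bar\mu_{K+1+l}+t^l\quad(1\le l\le q).
\end{gather*}
The other means are constant. For small $|t|$ these types lie in $U$, and $(*)$ applies. All slots of $\sigma$ and $\tau$ have constant click probabilities, except the last slot of $\tau$, which has $\bar\rho_K\bar\mu_K+t$. For a population $P$ on this curve, we thus have $\Gamma_P(\tau)-\Gamma_P(\sigma)=P[g]$ with $g(t)=f(u_0+t)-f(u_0)$.

Take $N$ distinct small points $t_i$ with equal weights, and translate them so that the resulting population $P_0$ has $P_0[g]=0$. Consider the map $(\lambda_i,t_i)_i\mapsto(\sum_i\lambda_it_i^n)_{n=0}^r$. A direction in the kernel of its derivative at $P_0$ satisfies
\[
\sum_i\big(\dot\lambda_iF(t_i)+\lambda_i\dot t_iF'(t_i)\big)=0
\]
for all polynomials $F$ of degree at most $r$. By Hermite interpolation, such a direction is zero. The inverse function theorem then gives a smooth family $P_s$, $|s|\le s_0$, with
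\[
P_s[t^n]=P_0[t^n]\quad(0\le n<r),\qquad P_s[t^r]=P_0[t^r]+s .
\]
For small $s_0$ and $\gamma$, the whole family lies in $\cP_{p,q,\gamma}$.

The derivative of $P_s[g]$ at $s=0$ depends on $g$ only through the values $g(t_i)$ and $g'(t_i)$. So it equals the coefficient of $t^r$ in the Hermite interpolant of $g$, which is $g^{(r)}(\xi)/r!>0$ for some $\xi$. After shrinking $s_0$, there is $c_1>0$ with the following property for $0<s\le s_0$. Under $P_s$, every ranking other than $\tau$ has gap at least $c_1s$. Under $P_{-s}$, the ranking $\tau$ has gap at least $c_1s$.

The outcome probabilities of a session are smooth in $s$ and bounded below. Hence the Kullback--Leibler divergence of any session between $P_s$ and $P_{-s}$ is at most $C_2s^2$. Call a session \emph{informative} if its two laws differ, and let $n$ be the expected number of informative sessions under $P_s$. By the chain rule, the divergence of the whole interaction is at most $C_2s^2n$. We apply the Bretagnolle--Huber inequality $\mathbb P(\mathcal E^c)+\mathbb Q(\mathcal E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$~\cite[Theorem~14.2]{ls} to the event that $\tau$ is shown in at least half of all impressions. This gives
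\begin{equation}\label{eq:bh}
R_T(P_s)+R_T(P_{-s})\ge\tfrac14c_1sT\exp(-C_2s^2n).
\end{equation}
Taking $s=s_0T^{-1/2}$ and using $n\le T$ proves the bound $\Omega(\sqrt T)$.

Now let $L\le2N-2$. If a session shows only $\sigma$ and $\tau$, its outcome probabilities are polynomials in $t$ of degree at most $L<r$, so it is not informative. Every informative session therefore shows another ranking, and $R_T(P_s)\ge c_0n/L$. Take $s=s_0T^{-1/3}$. If $n\ge T^{2/3}$, this regret is $\Omega(T^{2/3})$. Otherwise the right side of~\eqref{eq:bh} is $\Omega(T^{2/3})$. \qed

\section{Proof of Theorem~\ref{thm:clicks}}

The hypothesis forces $r\ge1$. Put $t_j=a+ja/r$ for $0\le j\le r$. Let $\alpha$ and $\alpha'$ be the probability measures with weights $2^{1-r}\binom rj$ on the even and the odd indices respectively. They agree on polynomials of degree less than $r$. By the mean value theorem for finite differences, $r!\ge(r/e)^r$ and $r\le2^r$,
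\[
\Big|\int\ln t\,d(\alpha-\alpha')\Big|\ge2^{1-r}\Big(\frac ar\Big)^r\frac{(r-1)!}{(2a)^r}\ge2\cdot22^{-r}.
\]
Let $s=10^{2r}/(4\sqrt T)$, which is at most $1/4$. All types look only at position $1$. The mean of arm $1$ has law $(1-s)\delta_a+s\alpha$ in population $P$ and $(1-s)\delta_a+s\alpha'$ in population $P'$, where $\delta_a$ is the point mass at $a$. Each population has at most $\lceil r/2\rceil+1\le N$ types.

Give all other arms one common mean in $[a,2a]$, the same for all types. Choose it so that its logarithm lies midway between the two welfare values of arm $1$. Putting arm $1$ first is then optimal in exactly one of the two populations, and in each population the wrong choice has gap at least $22^{-r}s$.

Consider a session that puts arm $1$ first in $n\le L$ impressions. The other impressions carry no information. Let $\pi_t$ be the law of $n$ independent Bernoulli$(t)$ variables. From
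\[
\sum_y\frac{\pi_t(y)\pi_{t'}(y)}{\pi_a(y)}=\Big(1+\frac{(t-a)(t'-a)}{a(1-a)}\Big)^n
\]
we obtain
\begin{align*}
\sum_y\frac{\big(\int\pi_t(y)\,d(\alpha-\alpha')\big)^2}{\pi_a(y)}
&=\sum_{j\ge r}\binom nj\frac{\big(\int(t-a)^j\,d(\alpha-\alpha')\big)^2}{(a(1-a))^j}\\
&\le\sum_{j\ge r}\binom Lj(2a)^j\le\sum_{j\ge r}\Big(\frac{2eLa}{r}\Big)^j\le2\cdot10^{-4r}.
\end{align*}
Both session laws are at least $\pi_a/2$. Their chi-squared divergence, and hence their Kullback--Leibler divergence, is therefore at most $4s^2\,10^{-4r}=1/(4T)$. By the chain rule and Pinsker's inequality, the two interactions are within total variation distance $1/2$.

In each impression, the probabilities of a wrong choice under $P$ and $P'$ thus sum to at least $1/2$. It follows that
\[
\max\{R_T(P),R_T(P')\}\ge\frac{22^{-r}sT}{4}=\frac1{16}\Big(\frac{100}{22}\Big)^r\sqrt T\ge4^{r-2}\sqrt T .
\]
This proves the theorem. \qed

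\end{document}
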